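\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\act}[1]{\langle #1\rangle}

\begin{document}

\title{When Can the Least-Squares Model of a Linear MDP Be Solved?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model that least squares fits to a discounted linear Markov Decision Process from $n$ samples of a G-optimal design. Taupin, Jedra and Prouti\`ere identify a good policy by solving this model, although its transition kernel can have negative entries. We determine how many samples it takes before the model can be solved. Let $d$ be the dimension, $H$ the effective horizon and $A$ the number of actions. In the worst case, the empirical Bellman equation has a solution only from $n\asymp d^2H^2$ on. It has exactly one solution for every linear reward only from $n\asymp d^2H^2\log A$ on. Both thresholds are sharp up to universal constants. Until nearly the second threshold, Least-Squares Policy Iteration can cycle forever between two policies of loss $\Omega(H)$, on an MDP whose empirical Bellman equation gives the optimal policy after $O(dH\log d)$ samples. For a fixed discount factor, this classical algorithm needs $d^2\log A$ samples, up to a factor $\log(d\log A)$. We also show that the stopping rule of Taupin et al.\ is not PAC as stated, and we repair it.
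\end{abstract}

\section{Introduction}

A standard way to find a good policy in an unknown Markov Decision Process (MDP) is to estimate the MDP and solve the estimate. In the tabular case the second step raises no statistical question. The estimate is an MDP, its Bellman equation has one solution, and value iteration and policy iteration both find it.

\medskip
The GSS algorithm of Taupin, Jedra and Prouti\`ere \cite{tjp} follows this plan in linear MDPs. It samples from a G-optimal design, fits the rewards and transitions by least squares, and returns the optimal policy of the fitted model. Up to logarithms, its sample complexity bound is
\begin{equation}\label{eq:gss}
\frac{dH^4\,(d+\log(1/\delta))}{(\Delta+\varepsilon)^2},
\end{equation}
where $H=(1-\gamma)^{-1}$, $\Delta$ is the sub-optimality gap, $\varepsilon$ the accuracy and $\delta$ the error probability. The fitted kernel is signed, and Remark 1 of \cite{tjp} regards this as harmless. We ask how far that is true: when can the fitted model be solved, and does \eqref{eq:gss} hold for the other standard solver, policy iteration? We obtain four results.

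\begin{enumerate}
\item The fitted Bellman equation needs $\Theta(d^2H^2)$ samples to have a solution. Below this size the decision rule of GSS can be undefined with high probability, whatever the target accuracy.

\item With at most $A$ actions per state, it needs $\Theta(d^2H^2\log A)$ samples to have exactly one solution for every linear reward. For a single randomly perturbed reward, the dependence on $A$ disappears.

\item Policy iteration on the fitted model is the LSPI algorithm of Lagoudakis and Parr \cite{lspi}. We show that it fails with $\Omega(d^2H^2)$ samples on an MDP with four actions and $O(d)$ states, and with nearly $d^2H^2\log A$ samples in general. These MDPs have gap $\Omega(H)$, and $O(dH\log d)$ samples suffice to solve them. Hence neither \eqref{eq:gss} nor any other function of $(d,H,\Delta,\varepsilon,\delta)$ bounds the sample complexity of LSPI. We prove that $O(d^2H^4\log A)$ samples make it converge.

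\item We give an MDP with $d=4$ on which GSS stops with a wrong answer with a probability that does not vanish with $\delta$. Waiting for the first threshold removes the problem.
\end{enumerate}

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the lower bounds and Section 5 the upper bounds. Section 6 concerns the stopping rule. The longer proofs are in the appendix.

\section{Related Work}

{\bf Discounted linear MDPs.} Kitamura et al.\ \cite{kitamura} reach $\tilde O(d^2H^3/\varepsilon^2)$ samples for $\varepsilon\le1/H$, which matches the lower bound of Weisz et al.\ \cite{weisz}. They use weighted regressions and draw new samples at each iteration, so they never solve one fixed empirical model. Since this minimax rate does not involve $A$, minimax lower bounds cannot detect the effects studied here.

\medskip
{\bf Signed models.} Models with signed kernels are the pseudo-MDPs of Yao et al.\ \cite{yao}. That work and \'Avila Pires and Szepesv\'ari \cite{pires} obtain a unique fixed point by imposing a norm condition. The closest work is that of Cui and Yang \cite{cui}. They observe that the empirical model of a linear MDP may have no optimal policy, analyze finitely many steps of value iteration on it, and leave other solvers open. We treat policy iteration, and show that it behaves differently.

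Projected Bellman equations can have no solution \cite{dfvr} or several \cite{mehta}, and approximate policy iteration can oscillate \cite{bertsekas}. Those examples persist with infinitely many samples. In a linear MDP with a fixed spanning design the population equation is exact, so all our failures come from sampling noise.

\medskip
{\bf Least-squares policy iteration.} Lazaric et al.\ \cite{lazaric} analyze LSPI with new samples at each iteration. Antos et al.\ \cite{antos} reuse one sample and pay for the complexity of the class of greedy policies. Our upper bounds follow the second approach, together with the error propagation argument of Munos \cite{munos}. We know of no earlier lower bound showing that this payment is necessary in a linear MDP.

Two ideas in our construction come from elsewhere. Adding up the signs of many small errors to overfit a reused sample is familiar in adaptive data analysis \cite{dwork,blum}. Storing $\log A$ bits in a bounded number of coordinates, through points in convex position, appears in the work of Daniely and Shalev-Shwartz on multiclass learning \cite{daniely}. Here there is no adversarial analyst. We make policy iteration carry out both steps by itself, on an MDP fixed before the data are drawn.

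\section{Models and Objectives}

\subsection{Discounted linear MDPs}

The state space $\cS$ is finite. Each state has an ordered set of at most $A$ actions, where $A\ge4$. The discount factor is $\gamma\in[1/2,1)$, and $H=(1-\gamma)^{-1}$. Rewards lie in $[0,1]$. As in \cite{tjp}, known features $\phi(s,a)$ span $\R^d$, and the transitions and mean rewards satisfy
\[
P(s,a,s')=\phi(s,a)^\top\mu(s'),\qquad r(s,a)=\phi(s,a)^\top\theta_\star,
\]
with $\|\phi(s,a)\|\le1$, $\|\theta_\star\|\le\sqrt d$ and $\|\sum_s|\mu(s)|\|\le\sqrt d$. We view $\mu$ as an $\cS\times d$ matrix. A policy $\pi$ is $\varepsilon$-optimal if $V^\pi\ge V^\star-\varepsilon$ at every state. When the optimal policy $\pi^\star$ is unique, the gap is $\Delta=\min_{s,\,a\ne\pi^\star(s)}(V^\star(s)-Q^\star(s,a))$. States with one action do not enter this minimum.

Let $\Phi$ be the matrix with rows $\phi(s,a)^\top$, and $\Phi_\pi$ the one with rows $\phi(s,\pi(s))^\top$. For $\xi\in\R^d$ we write
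\[
\|\xi\|_\Phi=\|\Phi\xi\|_\infty,\qquad V_\xi(s)=\max_a\phi(s,a)^\top\xi .
\]
The greedy policy $\pi_\xi$ plays the first maximizer. The letters $c,C,c_0,C_0,C_1,d_0$ denote positive universal constants; $c$ and $C$ may change between occurrences.

\subsection{The least-squares model}

For a distribution $\omega$ on (state, action) pairs, let $\Lambda(\omega)=\E_\omega[\phi\phi^\top]$ and $\sigma(\omega)=\max_{s,a}\|\phi(s,a)\|^2_{\Lambda(\omega)^{-1}}$, with $\sigma(\omega)=\infty$ if $\Lambda(\omega)$ is singular. A G-optimal design minimizes $\sigma$. By the Kiefer--Wolfowitz theorem \cite{kw}, the minimum is $d$ and the minimizers are the maximizers of $\log\det\Lambda(\omega)$.

We draw $n$ independent pairs from such a design, with features $\phi_\ell$, rewards $r_\ell$ and next states $s'_\ell$. Fix $\lambda\in[0,1/d]$; GSS uses $\lambda=1/d$. The estimators are
\[
\Sigma=\lambda I+\sum_\ell\phi_\ell\phi_\ell^\top,\qquad
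\hth=\Sigma^{-1}\sum_\ell\phi_\ell r_\ell,\qquad
\hmu(s)=\Sigma^{-1}\sum_\ell\phi_\ell 1_{\{s'_\ell=s\}} .
\]
The matrix $\Sigma$ is invertible on all the events used below. The fitted model has rewards $\hat r=\Phi\hth$ and kernel $\hP=\Phi\hmu^\top$. Its Bellman equation for a reward parameter $\theta$ is
\begin{equation}\label{eq:bell}
\xi=\theta+\gamma\hmu^\top V_\xi .
\end{equation}
The proofs in \cite{tjp} use the optimal value function of the fitted model through this equation, with $\theta=\hth$. We call the model \emph{solvable} if \eqref{eq:bell} has a solution for $\theta=\hth$. We call it \emph{well posed} if \eqref{eq:bell} has exactly one solution for every $\theta\in\R^d$.

\medskip
{\bf Policy iteration.} LSPI starts from $\xi_0=0$. For $t\ge1$ it sets $\pi_t=\pi_{\xi_{t-1}}$, and takes for $\xi_t$ the solution, with $\pi=\pi_t$, of
\begin{equation}\label{eq:eval}
\xi=\hth+\gamma\hmu^\top\Phi_\pi\xi .
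\end{equation}
It is \emph{well defined} if each of these linear systems has exactly one solution.

\section{Sample Complexity Lower Bounds}

In this section $d\ge d_0$ and $\gamma\in[1/2,1)$ are arbitrary, and $n_0=C_0\,dH\log d$. Each statement holds for every G-optimal design of the MDP in question.

\begin{thm}\label{thm:exist}
There is a linear MDP with gap $1$ and at most $2^d$ actions per state such that, for every $n\in[n_0,\,cd^2H^2]$, with probability at least $0.9$ the fitted model is not solvable.
\end{thm}

\begin{thm}\label{thm:unique}
For every $A\ge4$ there is a linear MDP with at most $A$ actions per state such that, for every $n\in[n_0,\,cd^2H^2\log A]$, with probability at least $0.9$ equation \eqref{eq:bell} has at least two solutions for some $\theta$.
\end{thm}

The parameter $\theta$ in Theorem \ref{thm:unique} depends on the sample. The next theorem shows that the same obstruction is met with the true, fixed rewards. Let
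\[
L=\max\Big\{1,\ \frac{\log A}{\log(dH\log A)}\Big\}.
\]

\begin{thm}\label{thm:lspi}
For every $A\ge4$ there is a linear MDP with at most $A$ actions per state and gap at least $H/5$ such that, for every $n\in[n_0,\,cd^2H^2L]$, the following hold with probability at least $0.9$.
\begin{itemize}
\item[(i)] Equation \eqref{eq:bell} with $\theta=\hth$ has exactly one solution, and its greedy policy is $\pi^\star$.
\item[(ii)] LSPI is well defined and alternates forever between two policies, each of which loses at least $H/5$ at some state. Its estimate of the value of the second policy is wrong by more than $H$.
\end{itemize}
For $A=4$ the MDP has $O(d)$ states.
\end{thm}

The construction has about $d/2$ pairs of features. The two features of a pair have the same true transitions, so the difference of their fitted transitions is pure noise. One evaluation step writes this noise into $\xi$. The next greedy step reads it, and steers toward a rewarding state more often from the states whose noise is positive. If $k$ signs are read per pair, the fitted probability of returning to the rewarding state grows by about $d\sqrt{k/n}$. Once this exceeds a multiple of $1/H$, the fitted value of that state changes sign, and LSPI goes back to its first policy.

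These bounds concern the least-squares model under the sampling rule of GSS, and not all algorithms. They assume exact arithmetic. This matters for large $A$, where the instance of Theorem \ref{thm:lspi} reads many bits from one real number.

\section{Solving the Least-Squares Model}

\subsection{Least-squares estimators}

The two thresholds correspond to two kinds of uniform deviation. For $\delta\in(0,1)$ let
\[
\eta_0=C_1\sqrt{\frac{d\,(d+\log(1/\delta))}{n}},\qquad
\eta_1=C_1\sqrt{\frac{d\,(d\log A+\log(1/\delta))}{n}},
\]
and let $\cD$ be the event that $\|\phi(s,a)\|_{\Sigma^{-1}}^2\le 2d/n$ for all $(s,a)$.

\begin{prop}\label{prop:dev}
Suppose that $\eta_0\le1$. With probability at least $1-\delta$, the event $\cD$ holds and, for all $\xi,\xi'\in\R^d$,
\begin{align}
\|\hat r-r\|_\infty&\le\eta_0, & \|(\hP-P)V_\xi\|_\infty&\le\eta_0\|\xi\|_\Phi,\label{eq:dev0}\\
\|(\hP-P)\Phi_{\pi_\xi}\xi'\|_\infty&\le\eta_1\|\xi'\|_\Phi, & \|(\hP-P)(V_\xi-V_{\xi'})\|_\infty&\le\eta_1\|\xi-\xi'\|_\Phi.\label{eq:dev1}
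\end{align}
\end{prop}

\subsection{Performance analysis}

\begin{thm}\label{thm:upper}
On the event of Proposition \ref{prop:dev}, the following hold.
\begin{itemize}
\item[(i)] If $\eta_0\le1/(4H)$, the model is solvable. Every solution $\xi$ satisfies $\|\Phi\xi-Q^\star\|_\infty\le3H^2\eta_0$, and $\pi_\xi$ is $6H^2\eta_0$-optimal.
\item[(ii)] If $\eta_1\le1/(4H)$, the model is well posed and value iteration converges. LSPI is well defined, and $\|\Phi\xi_t-Q^{\pi_t}\|_\infty\le3H^2\eta_1$ for all $t\ge1$.
\item[(iii)] If $\eta_1\le1/(7H^2)$, then for all large $t$ the iterate $\xi_t$ is the solution of \eqref{eq:bell} with $\theta=\hth$.
\end{itemize}
\end{thm}

At constant confidence, (i) matches Theorem \ref{thm:exist} and (ii) matches Theorem \ref{thm:unique}, up to universal constants. By (ii) and Theorem \ref{thm:lspi}, the sample size from which the evaluations of LSPI are accurate to within $H$ is $d^2H^2\log A$, up to a factor $\log(dH\log A)$.

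The sample size from which LSPI settles on an $H/6$-optimal policy lies between $cd^2H^2L$ and $Cd^2H^4\log A$. This determines its dependence on $d$ and $A$ up to the same factor. We do not determine its exponent in $H$.

For uniqueness at a single reward, a small perturbation removes $\log A$.

\begin{thm}\label{thm:smooth}
Let $\rho\in(0,1/2]$, and let $\zeta$ be uniform on $\{\|\zeta\|_\Phi\le\rho\}$ and independent of the sample. If
\[
n\ge CdH^2\big(d\log(dH/\rho)+\log(1/\delta)\big),
\]
then with probability at least $1-2\delta$, equation \eqref{eq:bell} with $\theta=\hth+\zeta$ has exactly one solution, and its greedy policy is $(8H^2\eta_0+2H\rho)$-optimal.
\end{thm}

\section{The Stopping Rule of GSS}

Let $\omega_n$ be the empirical distribution of the first $n$ pairs, and let $\hat\Delta_n$ be the gap computed from the solution of the fitted Bellman equation. GSS stops as soon as
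\[
Z(n)=\frac{3n(\hat\Delta_n+\varepsilon)^2}{10H^4\sigma(\omega_n)}
\]
exceeds a finite threshold $\beta(\delta,n)$. Theorem 2 of \cite{tjp} asserts that it then errs with probability at most $\delta$. The proof, through Proposition 3 of \cite{tjp}, places the fitted value function in a class bounded by $H$. For small $n$ this can be false, even when the fitted equation has exactly one solution.

\begin{prop}\label{prop:gss}
Let $d=4$, $\gamma=0.9$, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$. There is a linear MDP with four states, two actions per state and a unique optimal policy on which, with probability at least $8^{-4}$, GSS stops and returns a policy that is not $\varepsilon$-optimal. On that event the fitted Bellman equation has exactly one solution in every round.
\end{prop}

\begin{proof}
Let $\Gamma(a)=0.72(2.85a+0.05)$, and let $a^\star\in(0.46,0.47)$ solve $\Gamma(a^\star)=1$. Take $a\in[0.46,a^\star)$ and $\tau=7/342$. The states and the features of their actions are
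\[
u:\ x=(a,a,a,1-3a),\ e_1;\qquad v:\ \tau e_1+(1-\tau)e_4,\ e_4;\qquad w_j:\ e_j,\ e_4\quad(j=2,3).
\]
Every pair leads to $u$ or $v$ with equal probabilities. Rewards are deterministic, with $\theta_\star=(1,\frac14,\frac14,0)$. The optimal policy is unique. Playing $x$ loses $1-1.5a$ at each visit to $u$, hence $5.5(1-1.5a)>1$ in total from $u$.

All features other than $e_1,\dots,e_4$ have norm below $1$. By Lemma \ref{lem:design}, the sampled features are uniform on the basis. So with probability $8^{-4}$ the first four are $e_4,e_1,e_2,e_3$, with next states $v,u,u,u$. We work on this event. Since $\lambda=1/4$, each observation gets weight $0.8$.

For $n\le3$ we have $\sigma(\omega_n)=\infty$, so GSS does not stop. The rows of $\gamma\hP$ then have $\ell_1$ norm at most $0.72(5a-1)<1$, so the equation has exactly one solution. For $n=4$, with $z=V_\xi(u)$, it reads
\[
\xi_1=0.8+0.72z,\qquad \xi_2=\xi_3=\xi_1-0.6,\qquad \xi_4=0.72\,V_\xi(v),
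\]
where the subscripts denote coordinates. As $z\ge\xi_1$, we get $\xi_1>0$. If $\xi_4\ge\xi_1$, then $\xi_4=0.72\xi_4=0$, a contradiction. Hence $V_\xi(v)=\tau\xi_1+(1-\tau)\xi_4$, which gives $\xi_4=\xi_1/20$. The equation reduces to
\[
z=\max\{0.8+0.72z,\ \ 1.08a+0.04+\Gamma(a)z\}.
\]
It has exactly one solution, and $z\to\infty$ as $a\uparrow a^\star$. For $a$ near $a^\star$ the greedy action at $u$ is $x$. The fitted gaps at $u$, $v$ and $w_j$ are $0.28z-0.8$, $0.95\tau\xi_1$ and $0.95\xi_1-0.6$, and all tend to infinity. Since $\sigma(\omega_4)=4$, we have $Z(4)>\beta(\delta,4)$ for $a$ close enough to $a^\star$.
\end{proof}

The example defeats any finite threshold that depends only on $(d,\gamma,\varepsilon,\delta,n)$, but the rate \eqref{eq:gss} survives. In round $n$, compute $\eta_0$ with $\delta/(2n^2)$ in place of $\delta$. Stop when $\eta_0\le1/(4H)$ and some solution has $6H^2\eta_0<\max\{\hat\Delta_n,\varepsilon\}$, and return its greedy policy. By Theorem \ref{thm:upper}(i) and a union bound, with probability at least $1-\delta$ this policy is $\varepsilon$-optimal. On the same event, the rule has stopped once $\eta_0\le1/(4H)$ and $12H^2\eta_0<\max\{\Delta,\varepsilon\}$.

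\appendix

\section{Sample Complexity Lower Bounds}

\subsection{A common construction}

\begin{lemma}\label{lem:design}
Suppose that every standard basis vector is a feature, and that all other features have norm below $1$. Then under any G-optimal design the sampled feature is uniform on the basis.
\end{lemma}

\begin{proof}
The uniform design on the basis has $\Lambda=I/d$ and $\sigma=d$, so it is G-optimal. Since $\log\det$ is strictly concave, every G-optimal design has $\Lambda=I/d$. Taking the trace shows that it charges only features of norm $1$. The diagonal of $\Lambda$ then gives the weights.
\end{proof}

Let $b=\lfloor(d-27)/2\rfloor$ and $k\ge1$. Split the basis of $\R^d$ into vectors $e_i^+,e_i^-$ for $i\in[b]$, and three groups $U,R,O$ of at least nine vectors each. There are two special states $u$ and $o$. For each $i$ there are $2k$ distinct states $h_{i1},\dots,h_{i,2k}$, which form block $i$. Each basis vector is the feature of the only action of one further state, which no transition reaches.

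The vectors in $U$ lead to $u$, and those in $R$ and $O$ lead to $o$. Both $e_i^+$ and $e_i^-$ lead to a uniform state of block $i$. Rewards are deterministic, equal to $1$ on $R$ and to $0$ on the other basis vectors. This defines $\mu$ and $\theta_\star$, and both satisfy the norm conditions.

Let $\bar e_U,\bar e_R,\bar e_O$ be the averages of the three groups. Every other action is given by $p,r\in[0,1]$ and $w\in\R^b$ with $\|w\|\le1/2$, and has the feature
\[
\act{p,r,w}=p\,\bar e_U+r\,\bar e_R+(1-p-r)\,\bar e_O+\sum_{i=1}^b w_i(e_i^+-e_i^-).
\]
Its squared norm is at most $3/9+1/2<1$, so Lemma \ref{lem:design} applies. In the true MDP this action pays $r$, and leads to $u$ with probability $p$ and to $o$ otherwise. The vector $w$ has no effect there. The only action of $o$ is $\act{0,0,0}$.

\medskip
{\bf The fitted model.} Let $m_e$ be the number of samples with feature $e$. The column of $\hmu$ indexed by $e$ is the histogram of their next states, divided by $m_e+\lambda$. Let $\alpha_U,\alpha_R,\alpha_O$ be the averages of $m_e/(m_e+\lambda)$ over the three groups. Let $g_i$ be the column of $e_i^+$ minus the column of $e_i^-$. It is a difference of two sub-probability vectors. Put
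\[
g_{ij}=g_i(h_{ij}),\qquad \bar g_i=\sum_{j\le2k}g_{ij},\qquad G_i=\sum_{j\le k}\max(g_{ij},0)\in[0,1],\qquad X=\frac1{\sqrt b}\sum_iG_i .
\]

Equation \eqref{eq:eval}, and equation \eqref{eq:bell} with $\theta=\hth$, have the form $\xi=\hth+\gamma\hmu^\top V$, where $V=\Phi_\pi\xi$ or $V=V_\xi$. So $V$ determines $\xi$, and we may solve for $V$. In both cases $V(o)=\gamma\alpha_OV(o)$, so $V(o)=0$. The fitted action values are then
\begin{equation}\label{eq:Q}
\act{p,r,w}^\top\xi=\alpha_R\,r+\gamma\alpha_U\,p\,z+\gamma\sum_iw_iy_i,\qquad\text{where } z=V(u),\quad y_i=g_i^\top V .
\end{equation}

\begin{lemma}\label{lem:noise}
If $d\ge d_0$ and $n_0\le n\le c_0d^2H^2k$, the following event $\cE$ has probability at least $0.9$:
\[
\alpha_U,\alpha_R,\alpha_O\in[1-2/n,1],\qquad \max_i|\bar g_i|\le 2/n,\qquad X\ge256/H .
\]
\end{lemma}

\begin{proof}
Let $M=2n/d$. Since $n\ge C_0d\log d$, Chernoff bounds show that all $m_e$ lie in $[M/4,M]$ with probability at least $0.95$. We condition on such a draw of the features. The first two claims follow from $\lambda/m_e\le2/n$.

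Fix $i,j$ and let $m=m_{e_i^+}$. Let $Y$ be the centered number of transitions from $e_i^+$ to $h_{ij}$. It is a centered binomial variable with variance $v\ge m/(4k)$, and $\E Y^4\le v+3v^2$. By H\"older's inequality,
\[
\E|Y|\ge\frac{v^{3/2}}{(\E Y^4)^{1/2}}\ge\frac12\min(v,\sqrt v)\ge\frac{ma}{8k},\qquad\text{where } a=\min\big(1,\sqrt{k/M}\big).
\]
The samples of $e_i^-$ are independent of $Y$, and $|\E g_{ij}|\le1/(kn)$. Jensen's inequality gives
\[
\E\max(g_{ij},0)\ge\frac12\E|g_{ij}-\E g_{ij}|-\frac1{kn}\ge\frac{\E|Y|}{4m}-\frac1{kn}.
\]
As $a\ge M^{-1/2}\ge n^{-1/2}$, we get $\E G_i\ge a/32-1/n\ge a/64$.

The sum $\sum_iG_i$ depends on at most $2bM$ independent next states, and each changes it by at most $8/M$. By McDiarmid's inequality it is at least $ba/128$, except with probability $\exp(-ba^2M/2^{20})\le\exp(-b/2^{20})$. In that case
\[
X\ge\frac1{128}\min\Big(\sqrt b,\ \sqrt{\frac{bkd}{2n}}\Big).
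\]
The lemma follows for $d_0$ large and $c_0$ small.
\end{proof}

From now on we work on $\cE$. We use freely that $n\ge4H\sqrt b$ and $\alpha_U,\alpha_R\ge1/2$.

\subsection{Proof of Theorem \ref{thm:exist}}

Take $k=1$, with $h_{i1}=u$ and $h_{i2}=o$ for all $i$. Give $u$ the action $\act{1,1,0}$ and the $2^b$ actions $\act{1,0,w}$ with $w\in\{\pm1/(2\sqrt b)\}^b$. The first action is optimal, and the gap is $1$.

Suppose that the fitted equation has a solution. By \eqref{eq:Q}, the first action gives $z\ge\alpha_R+\gamma\alpha_Uz$, so $z>0$. The action whose signs agree with those of $(g_{i1})_i$ then gives $z\ge\gamma(\alpha_U+X/2)z$. This is impossible, because
\[
\gamma(\alpha_U+X/2)\ge1-\frac1H-\frac2n+\frac{64}H>1. \tag*{\qed}
\]

\subsection{MDPs built from a codebook}

A \emph{codebook} is an ordered finite set of pairs $(x,B)$, with $B\subseteq[k]$ and with distinct numbers $x\in[-1,1]$. Fix a codebook and a vector $q\in[0,1]^k$. Set $q_j=0$ for $j>k$, and let $\kappa=1/(100\sqrt b)$. The $h_{ij}$ are now $2kb$ new states. The actions, in order, are as follows.
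\[
\begin{array}{lll}
\text{At } u: & \textsf{quit} & \act{0,\,0,\,0}\\[2pt]
 & \textsf{stay} & \act{1,\,1,\,\mathbf 1/(2\sqrt b)}\\[5pt]
\text{At } h_{ij}: & \textsf{probe} & \act{0,\,\kappa q_j,\,0}\\[2pt]
 & \textsf{go} & \act{1,\,0,\,0}\\[2pt]
 & \text{codeword }(x,B) & \act{\tfrac14+\tfrac14 1_{\{j\in B\}},\ \kappa(2-\tfrac{\gamma x^2}{16}),\ \tfrac x8\mathbf e_i}
\end{array}
\]
Here $\mathbf 1$ is the all-ones vector of $\R^b$ and $\mathbf e_i$ is its $i$-th basis vector.

In the true MDP, \textsf{stay} is worth $H$ and \textsf{quit} is worth $0$. At $h_{ij}$, \textsf{go} is worth $\gamma H$ and every other action is worth at most $\gamma H/2+2\kappa$. So $\pi^\star$ plays \textsf{stay} and \textsf{go}, and $\Delta\ge H/5$.

Let $\pi^\circ$ be the policy that plays \textsf{quit} and \textsf{probe}. Call a policy \emph{overfitted} if it plays \textsf{stay} at $u$ and, throughout each block $i$, plays one codeword $(x_i,B_i)$ with $\sum_{j\in B_i}g_{ij}=G_i$.

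\begin{lemma}\label{lem:read}
Let $\alpha>0$ and $x'\in[-1,1]^b$. Suppose that $\act{p,r,w}^\top\xi=\alpha(r+\gamma\kappa\, w^\top x')$ for all $(p,r,w)$. Then \textsf{stay} is the only maximizer at $u$, and the maximizers at $h_{ij}$ are the codewords whose $x$ is nearest to $x'_i$.
\end{lemma}

\begin{proof}
The value of \textsf{stay} is at least $\alpha(1-\kappa\sqrt b/2)>0$. The values of \textsf{quit} and \textsf{go} are $0$, and that of \textsf{probe} is at most $\alpha\kappa$. The codeword $(x,B)$ has value
\[
\alpha\kappa\Big(2+\frac\gamma{16}\big((x_i')^2-(x-x'_i)^2\big)\Big)>\alpha\kappa. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fire}
Let $\pi$ be overfitted. Then $\det(I-\gamma\hmu^\top\Phi_\pi)<0$. The solution $\xi$ of \eqref{eq:eval} gives $u$ a negative value, and $\pi_\xi=\pi^\circ$.
\end{lemma}

\begin{proof}
Let $r_i\in[0,2\kappa]$ be the reward of the codeword played in block $i$. By \eqref{eq:Q},
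\[
V(h_{ij})=\alpha_Rr_i+\frac{\gamma\alpha_U}4\big(1+1_{\{j\in B_i\}}\big)z+\frac{\gamma x_i}8y_i .
\]
Multiply by $g_{ij}$ and sum over $j$. With $\chi_i=(1-\gamma x_i\bar g_i/8)^{-1}\in[1/2,2]$, this gives
\begin{equation}\label{eq:y}
y_i=\chi_i\Big(\alpha_Rr_i\bar g_i+\frac{\gamma\alpha_U}4(\bar g_i+G_i)z\Big).
\end{equation}
The equation at $u$ becomes $z=z_0+\Gamma z$, where
\[
z_0=\alpha_R\Big(1+\frac\gamma{2\sqrt b}\sum_i\chi_ir_i\bar g_i\Big)\ge\frac{\alpha_R}2,\qquad
\Gamma=\gamma\alpha_U+\frac{\gamma^2\alpha_U}{8\sqrt b}\sum_i\chi_i(\bar g_i+G_i).
\]
On $\cE$ we have
\[
1+\frac{\sqrt b}2\ \ge\ \Gamma\ \ge\ 1-\frac1H-\frac2n-\frac{\sqrt b}{2n}+\frac X{128}\ >\ 1 .
\]
So the solution is unique, and $z=-z_0/(\Gamma-1)\le-\alpha_R/\sqrt b$.

The determinant equals that of the $\cS\times\cS$ matrix $I-\gamma\Phi_\pi\hmu^\top$. The unreachable states contribute a factor $1$, and $o$ contributes $1-\gamma\alpha_O$. Block $i$ contributes $1/\chi_i$. The elimination above shows that the Schur complement at $u$ is $1-\Gamma$. The product is negative.

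It remains to find the greedy policy. At $u$, \textsf{stay} has value $z<0$ and \textsf{quit} has value $0$. At $h_{ij}$, the value of \textsf{probe} is nonnegative and that of \textsf{go} is negative. By \eqref{eq:y}, $|y_i|\le4\alpha_R\kappa+\gamma\alpha_U|z|$. So every codeword has value at most
\[
2\alpha_R\kappa-\frac{\gamma\alpha_U|z|}4+\frac{|y_i|}8\le\frac52\alpha_R\kappa-\frac{\gamma\alpha_U|z|}8\le\alpha_R\Big(\frac1{40\sqrt b}-\frac1{32\sqrt b}\Big)<0. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}

Take $k=\lfloor\log_2(A-2)\rfloor\ge\frac13\log_2A$ and $q=0$. Use one codeword $(x_B,B)$ for each $B\subseteq[k]$, with arbitrary distinct $x_B$. We show that the continuous map
\[
F(\xi)=\xi-\gamma\hmu^\top V_\xi
\]
is not injective on $\cE$. This is the claim, since \eqref{eq:bell} reads $F(\xi)=\theta$.

Let $B_i=\{j\le k:g_{ij}>0\}$. Let $\xi^-$ have coordinates $1$ on $R$, $\gamma\kappa x_{B_i}$ on $e_i^+$, and $0$ elsewhere. By Lemma \ref{lem:read}, every state has a single maximizer, and $\pi_{\xi^-}$ is overfitted. So near $\xi^-$ the map $F$ is linear, and its determinant is negative by Lemma \ref{lem:fire}.

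Let $\xi^+$ have coordinates $-1$ on $U$ and $0$ elsewhere. Then $\act{p,r,w}^\top\xi^+=-p$. Again every state has a single maximizer, and $\pi_{\xi^+}=\pi^\circ$. Near $\xi^+$ the map $F$ is linear, with determinant $1-\gamma\alpha_O>0$.

Suppose that $F$ is injective. On a small sphere around $0$, the maps $v\mapsto F(\xi+v)-F(\xi)$ then never vanish. As $\xi$ moves from $\xi^-$ to $\xi^+$, they form a homotopy in $\R^d\setminus\{0\}$ from a map of degree $-1$ to a map of degree $1$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:lspi}}

\emph{The codebook.} We need the following property: any codeword $(x,B)$ nearest to $x'_i=\sum_{j\le k}q_jg_{ij}$ satisfies $\sum_{j\in B}g_{ij}=G_i$. Note that $x'_i\in[-1,1]$.

If $L<20$, take $k=1$, $q_1=1$, and the codewords $(1,\{1\})$ and $(-1,\emptyset)$. The property holds, and the MDP has $O(d)$ states with at most four actions each.

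If $L\ge20$, take $k=\lfloor L/20\rfloor$ and $N=\lfloor c_0d^2H^2k\rfloor$, where we may assume that $c_0\le1/2$. For $n\le N$, the vector $(g_{ij})_{j\le k}$ is determined by $2k+2$ integers between $0$ and $N$. The set $\mathcal G$ of its possible values is deterministic, and
\[
|\mathcal G|\le(N+1)^{4k}\le(dH\log A)^{8k}\le A^{2/5}\le A-2 .
\]
Choose $q$ outside finitely many hyperplanes, so that $g\mapsto q^\top g$ is injective on $\mathcal G$. The codebook $\{(q^\top g,\{j:g_j>0\}):g\in\mathcal G\}$ has the property.

In both cases $k\ge L/40$, so Lemma \ref{lem:noise} covers all $n\in[n_0,\,c_0d^2H^2L/40]$.

\medskip
\emph{Proof of (ii).} Since $\xi_0=0$, we have $\pi_1=\pi^\circ$. Its evaluation has the unique solution $z=0$, $V(h_{ij})=\alpha_R\kappa q_j$, so $y_i=\alpha_R\kappa x'_i$. By \eqref{eq:Q}, Lemma \ref{lem:read} applies with $\alpha=\alpha_R$. Hence $\pi_2$ is overfitted. By Lemma \ref{lem:fire}, its evaluation is well defined and $\pi_3=\pi^\circ$. The sequence therefore has period two.

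Neither policy plays \textsf{go}, so each loses at least $\Delta\ge H/5$ at every $h_{ij}$. The true value of $\pi_2$ at $u$ is $H$, and its estimate is negative.

\medskip
\emph{Proof of (i).} Let $V$ solve the fitted Bellman equation. The action \textsf{quit} gives $z\ge0$. Let $v=\gamma\alpha_Uz$ be the value of \textsf{go}, so that $V(h_{ij})\ge v$. Let $D_i=\max_jV(h_{ij})-v$. Then $|y_i|\le2v/n+D_i$. By \eqref{eq:Q}, the value of any other action at $h_{ij}$ is at most
\begin{equation}\label{eq:other}
v+\Big(2\alpha_R\kappa-\frac v4+\frac{D_i}8\Big).
\end{equation}
It follows that $D_i\le3\alpha_R\kappa$. The action \textsf{stay} now gives
\[
z\ge\alpha_R+v-\frac{\sqrt b}2\Big(\frac{2v}n+3\alpha_R\kappa\Big)\ge\frac{\alpha_R}2 .
\]
Thus $v\ge\alpha_R/8$, and the bracket in \eqref{eq:other} is negative. So the greedy policy is $\pi^\star$, and $V$ solves the evaluation equation of $\pi^\star$.

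That equation reduces to $V(h_{ij})=v$ and $z=\alpha_R+\Gamma^\star z$, where
\[
\Gamma^\star=\gamma\alpha_U\Big(1+\frac\gamma{2\sqrt b}\sum_i\bar g_i\Big)\in[0,1).
\]
It has exactly one solution. For this solution $z\ge\alpha_R$ and $D_i=0$, so the bracket in \eqref{eq:other} is negative. Hence it also solves the Bellman equation. \qed

\section{Least-Squares Estimation}

Let $\cF$ be a class of functions from $\cS$ to $[-1,1]$. We say that it has \emph{exponent} $D$ if, for every distribution $\nu$ on $\cS$ and every $\epsilon\in(0,1]$, it has an $\epsilon$-net in $L_2(\nu)$ of size at most $(3/\epsilon)^D$.

\begin{lemma}\label{lem:chain}
Let $\cF$ have exponent $D\ge d$. Condition on sampled pairs for which $\cD$ holds. With probability at least $1-\delta$,
\[
\sup_{f\in\cF}\|(\hP-P)f\|_\infty\le C\sqrt{d(D+\log(1/\delta))/n}.
\]
The same statement, with $D=d$, holds for $\|\hat r-r\|_\infty$.
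\end{lemma}

\begin{proof}
Let $\bar f_\ell=f(s'_\ell)-\E f(s'_\ell)$. Then $(\hmu-\mu)^\top f=\Sigma^{-1}(\sum_\ell\phi_\ell\bar f_\ell-\lambda\mu^\top f)$. Also $\|\lambda\mu^\top f\|_{\Sigma^{-1}}\le\sqrt{\lambda d}\le1$. On $\cD$ this gives
\[
\|(\hP-P)f\|_\infty\le\sqrt{2d/n}\,\Big(\Big\|\sum_\ell\phi_\ell\bar f_\ell\Big\|_{\Sigma^{-1}}+1\Big).
\]
Take a $1/2$-net of the unit sphere with at most $5^d$ points. The norm on the right is at most twice the maximum, over $v$ in the net, of
\[
Z_v=\sup_{f\in\cF}\sum_\ell w_\ell\bar f_\ell,\qquad\text{where } w_\ell=v^\top\Sigma^{-1/2}\phi_\ell\ \text{ and }\ \sum_\ell w_\ell^2\le1 .
\]
Symmetrization and Dudley's entropy integral, with $\nu$ proportional to $\sum_\ell w_\ell^2\delta_{s'_\ell}$, give $\E Z_v\le C\sqrt D$. Changing $s'_\ell$ changes $Z_v$ by at most $2|w_\ell|$. By McDiarmid's inequality, $Z_v>\E Z_v+x$ has probability at most $e^{-x^2/2}$. A union bound over the net finishes the proof. For the rewards, replace $f(s'_\ell)$ by $r_\ell$ and $\mu^\top f$ by $\theta_\star$.
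\end{proof}

\begin{lemma}\label{lem:entropy}
The class $\{V_\xi:\|\xi\|_\Phi\le1\}$ has exponent $d$, and so does $\{\Phi_\pi\xi:\|\xi\|_\Phi\le1\}$ for a fixed $\pi$. The class $\{\Phi_{\pi_\xi}\xi':\xi\in\R^d,\ \|\xi'\|_\Phi\le1\}$ has exponent $Cd\log A$.
\end{lemma}

\begin{proof}
The first two classes are $1$-Lipschitz images, in the supremum norm, of the unit ball of a $d$-dimensional normed space.

For the third we use the sampling argument of \cite{dudley}. On $M\ge d$ given states, $\pi_\xi$ is determined by the signs of at most $MA^2$ linear forms in $\xi$. So it has at most $(2eMA^2/d)^d$ restrictions to these states.

Suppose that $N$ greedy policies pairwise disagree on sets of $\nu$-measure above $\epsilon'=\epsilon^2/16$, and that $x=(\log N)/d\ge1$. With positive probability, $M=\lceil2(\log N)/\epsilon'\rceil$ states drawn from $\nu$ separate all the pairs. Hence $e^x\le6eA^2x/\epsilon'$. As $x\le e^{x/2}$, we get $N\le(6eA^2/\epsilon')^{2d}$, a bound that also holds when $x<1$.

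Take a maximal family of such policies and an $\epsilon/2$-net for $\xi'$. Together they give an $\epsilon$-net of size at most $(96eA^2/\epsilon^2)^{2d}(6/\epsilon)^d\le(3/\epsilon)^{Cd\log A}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dev}}

Proposition 2 of \cite{tjp} states that $\sigma(\omega_n)\le2d$ with probability at least $1-\delta'$ when $n\ge10d\log(2d/\delta')$. This event implies $\cD$. For $\delta'=\delta/4$, the condition on $n$ follows from $\eta_0\le1$ when $C_1$ is large.

Apply Lemma \ref{lem:chain}, with $\delta/4$, to the rewards and to the first and third classes of Lemma \ref{lem:entropy}. By homogeneity we obtain \eqref{eq:dev0} and the first bound in \eqref{eq:dev1}. The second bound follows from the first and the identity
\[
V_\xi-V_{\xi'}=\int_0^1\Phi_{\pi_{\xi'+x(\xi-\xi')}}(\xi-\xi')\,dx .
\]
The identity holds because a maximum of finitely many affine functions of $x$ has, almost everywhere, the slope of any maximizer. \qed

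\section{Sample Complexity Analysis}

We use one standard fact. Changing the mean rewards of an MDP by at most $x$ changes every value function, and the optimal one, by at most $Hx$.

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Proof of (i).} By \eqref{eq:dev0}, $\|\hth\|_\Phi\le5/4$ and
\begin{equation}\label{eq:growth}
\|\gamma\hmu^\top V_\xi\|_\Phi\le\gamma(1+\eta_0)\|\xi\|_\Phi\le\Big(1-\frac3{4H}\Big)\|\xi\|_\Phi .
\end{equation}
So $\xi\mapsto\hth+\gamma\hmu^\top V_\xi$ sends the ball of radius $2H$ into itself, and has no fixed point outside it. Brouwer's theorem gives a solution.

Any solution satisfies $\Phi\xi=r+e+\gamma PV_\xi$ with $\|e\|_\infty\le(1+2H)\eta_0\le3H\eta_0$. Thus $\Phi\xi$ is the optimal $Q$-function of the true kernel with rewards $r+e$. Both bounds follow.

\medskip
\emph{Proof of (ii).} By \eqref{eq:dev1}, the maps $\xi\mapsto\gamma\hmu^\top V_\xi$ and $\xi\mapsto\gamma\hmu^\top\Phi_\pi\xi$, for greedy $\pi$, are contractions in $\|\cdot\|_\Phi$ with factor $1-3/(4H)$. This gives well-posedness and the convergence of value iteration. It also shows that LSPI is well defined, with $\|\xi_t\|_\Phi\le2H$. As in (i), $\Phi\xi_t$ is the $Q$-function of $\pi_t$ for the true kernel and rewards within $3H\eta_1$ of $r$.

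\medskip
\emph{Proof of (iii).} Let $\hat\xi$ be the solution. Write $\hat Q=\Phi\hat\xi$, $\hat V=V_{\hat\xi}$, $Q_t=\Phi\xi_t$ and $W_t=\Phi_{\pi_t}\xi_t$. Subtracting \eqref{eq:bell} from \eqref{eq:eval} gives
\begin{equation}\label{eq:diff}
Q_t-\hat Q=e_t+\gamma P(W_t-\hat V),\qquad\text{where } e_t=\gamma(\hP-P)(W_t-\hat V).
\end{equation}
Let $\ell=\limsup_t\|Q_t-\hat Q\|_\infty$, which is finite. Since
\[
W_t-\hat V=\Phi_{\pi_t}(\xi_t-\xi_{t-1})+(V_{\xi_{t-1}}-V_{\hat\xi}),
\]
the bounds \eqref{eq:dev1} give $\limsup_t\|e_t\|_\infty\le3\eta_1\ell$.

Let $m_t$ be the smallest entry of $Q_{t+1}-Q_t$. We have $W_{t+1}-W_t\ge W_{t+1}-V_{\xi_t}\ge m_t$. So \eqref{eq:diff} yields $m_t\ge-\|e_{t+1}-e_t\|_\infty+\gamma m_t$, that is, $m_t\ge-H\|e_{t+1}-e_t\|_\infty$. Using \eqref{eq:diff} again, with $W_{t+1}\ge V_{\xi_t}+m_t$ and $W_t\le V_{\xi_t}$,
\begin{align*}
\hat Q-Q_{t+1}&\le\|e_{t+1}\|_\infty+\gamma\|Q_t-\hat Q\|_\infty+\gamma H\|e_{t+1}-e_t\|_\infty,\\
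Q_t-\hat Q&\le\|e_t\|_\infty+\gamma\|Q_t-\hat Q\|_\infty .
\end{align*}
Therefore $\ell\le\gamma\ell+(1+2\gamma H)\,3\eta_1\ell$, and so $\ell\le6H^2\eta_1\ell$. This forces $\ell=0$. There are finitely many policies, so $\xi_t$ takes finitely many values, and $\xi_t=\hat\xi$ for all large $t$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

Let $F(\xi)=\xi-\gamma\hmu^\top V_\xi$, $\theta=\hth+\zeta$ and $K=\{\|\xi\|_\Phi\le3H\}$. Outside finitely many hyperplanes, $F$ is locally linear, with Jacobian $I-\gamma\hmu^\top\Phi_{\pi_\xi}$. Almost surely $\theta$ avoids the image of these hyperplanes, which has measure zero.

Call $\xi$ \emph{bad} if the operator norm of $\gamma\hmu^\top\Phi_{\pi_\xi}$ for $\|\cdot\|_\Phi$ is at least $1$. Let $K'$ be the set of bad points of $K$, and let
\[
\delta'=\delta\Big(\frac{\rho}{3H(1+\sqrt{2d})}\Big)^d .
\]
For a fixed $\xi$ the policy $\pi_\xi$ does not depend on the sample. By Lemma \ref{lem:chain} with $D=d$ and the assumption on $n$, the probability that $\cD$ holds and $\xi$ is bad is at most $\delta'$. Hence $\E[1_{\cD}\operatorname{vol}(K')]\le\delta'\operatorname{vol}(K)$.

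On $\cD$, each row of $\hP$ has $\ell_1$ norm at most $\sum_\ell|\phi^\top\Sigma^{-1}\phi_\ell|\le\sqrt{2d}$, by the Cauchy--Schwarz inequality. So $F$ multiplies volumes by at most $(1+\sqrt{2d})^d$. Given the sample, $\theta$ is uniform on a set of volume $(\rho/(3H))^d\operatorname{vol}(K)$. The probability that $\cD$ holds and $\theta\in F(K')$ is therefore at most $\delta$.

Suppose now that $\theta\notin F(K')$ and that the event of Proposition \ref{prop:dev} holds. The assumption on $n$ gives $\eta_0\le1/(4H)$, so \eqref{eq:growth} holds and $\|\theta\|_\Phi\le2$. Thus $\|\theta+\gamma\hmu^\top V_\xi\|_\Phi<\|\xi\|_\Phi$ whenever $\|\xi\|_\Phi\ge3H$. All solutions lie in the interior of $K$, and the straight-line homotopy to the identity shows that $F-\theta$ has degree $1$ on $K$. No solution is bad, so the Jacobian determinant is positive at each of them. The degree then equals the number of solutions, and there is exactly one.

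As in Theorem \ref{thm:upper}(i), its greedy policy is optimal for rewards within $4H\eta_0+\rho$ of $r$. It is therefore $(8H^2\eta_0+2H\rho)$-optimal. \qed

\end{document}
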